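# Time Stamps Identify Latent Topics in Process Data without a Model for the Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent topic models explain process data, the time-stamped actions of an examinee, through a hidden sequence of topics that is usually taken to be Markov. We show that the time stamps make this assumption unnecessary. In our model the topic sequence has an arbitrary law, each examinee has an arbitrary gap time distribution for each transition, and only the topic-event matrix is shared. Under rank and positivity conditions, the number $K$ of topics, the topic-event matrix and the law of the latent trajectories are identified from $4K+11$ actions per examinee, whereas $K$ actions can fail. For almost every law of trajectories, twelve actions suffice if and only if no two topics have the same timing. With generic transition rates and an arbitrary personal speed, three actions are necessary and sufficient. In each case, $m$ logs of fixed length yield $\sqrt m$-consistent, asymptotically normal estimators with standard errors. We also show that identification is lost, at every log length, once topics may react freely to earlier actions.

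## 1 Introduction

Interactive items in assessments such as PISA record what an examinee does and when. These *process data* are analyzed in order to find a few interpretable modes of behavior and to describe how examinees move among them. Hidden Markov models are a standard tool for this (Tang, 2024; Hwangbo et al., 2026). Xu, Fang and Ying (2019) proposed a version in which each action is emitted by a latent topic, and the topics follow a Markov chain with a personal, Dirichlet-distributed transition matrix. The time between two actions is exponential, with a rate determined by the two topics and a personal gamma frailty.

Their asymptotic theory does not reach the setting of their data. For bounded testing time, their variational estimator converges to a value that may differ from the truth. Their consistency theorem lets the testing time diverge and assumes that the limiting criterion has a unique maximizer. Their normal limit around the truth requires the number of examinees to grow more slowly than the testing time. Their application has 16,920 examinees with about nine actions each. They leave open the computation of standard errors and the extension to topics that depend on the whole past.

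The identifiability of related models has been studied extensively. Allman, Matias and Rhodes (2009) proved generic identifiability of hidden Markov models by tensor methods. Gassiat, Cleynen and Robin (2016) and Alexandrovich, Holzmann and Leister (2016) allowed nonparametric emissions. Hu and Shum (2012) and Higgins and Jochmans (2025) identified partially observed Markov processes from short panels. Finite mixtures of hidden Markov models were treated by du Roy de Chaumaray, Marbac and Navarro (2020). Huang, Fu and Sidiropoulos (2018) allowed document-specific transitions under a geometric condition on the topic matrix. Gassiat and Rousseau (2016) and Gassiat, Le Corff and Lehéricy (2020) dispensed with the Markov property when the observations are translations of a dependent signal by a common noise. Vandermeulen and Scott (2019) found the exact number of replicates needed for a finite nonparametric mixture whose latent class is constant within each group.

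Each of these results restricts either the latent dynamics or the form of the emissions. Such restrictions are uncomfortable for problem solving, where examinees learn, tire and differ in speed. The dynamics are also the object of the study, so one would like to measure the topics without modeling them.

In this paper we show that this is possible. We keep the conditional independence structure of Xu, Fang and Ying and remove the Markov, Dirichlet, exponential and gamma assumptions together. One symmetry survives: when an examinee makes the same transition twice, the two gap times are exchangeable. We prove that this symmetry determines the topics, even when the topics are serially independent. In the worst case the required log length is linear in the number of topics, and we give upper and lower bounds of that order. To our knowledge, this source of identification has not been used before.

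Eliminating personal parameters by within-person comparisons goes back to Rasch (1960) and was systematized by Bonhomme (2012). Our symmetry is a form of partial exchangeability, related to that of Diaconis and Freedman (1980). The main difficulty here is that the information from different examinees can cancel in the population. We prevent this with determinants of gap times, which compare each examinee with his or her own later transitions and have nonnegative conditional means.

Section 2 specifies the model, and Section 3 describes the estimator. Section 4 states the theoretical results. Section 5 checks their conditions in two examples, and Section 6 concludes. All proofs are in the appendices.

## 2 Latent Topic Analysis with Unrestricted Dynamics

### 2.1 Notation and setting

We observe $m$ independent and identically distributed logs and use the first $N$ actions of each. Action $n$ has event type $e_n\in\{1,\dots,V\}$, time stamp $t_n$ and latent topic $z_n\in[K]=\{1,\dots,K\}$, where $K\ge2$. The gap times are $\Delta_n=t_{n+1}-t_n$ for $n<N$. We call $z=(z_1,\dots,z_N)$ the *path* and $(z_n,z_{n+1})$ its $n$th *transition*. The path obtained by replacing $z_i$ with $k$ is written $z^{i\to k}$.

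The topic-event matrix $B$ is a $K\times V$ stochastic matrix with rows $b_1,\dots,b_K$. It is *positive* if all its entries are.

### 2.2 Model specification

Each examinee has a path $z$ and a *timing array* $F=(F_{ab})_{a,b\in[K]}$ of probability distributions on $(0,\infty)$. The joint law of $(F,z)$ is called the *population* and is left unrestricted. Given $(F,z)$, all events and gaps are independent, with

$$
e_n\sim b_{z_n},\qquad \Delta_n\sim F_{z_nz_{n+1}}. \tag{1}
$$

Xu, Fang and Ying (2019) take $z$ to be a Dirichlet mixture of Markov chains and $F_{ab}=\mathrm{Exponential}(\xi e^{g_{ab}})$, with $\xi$ an independent gamma variable. Model (1) also contains nonstationary and long-memory paths, and conditionally independent topics with any law of topic proportions. It allows log-normal response times (van der Linden, 2006) and any dependence between timing and strategy. It excludes a direct effect of realized actions on later topics, to which we return in Theorem 7.

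The model is preserved by two selections that arise with logs of unequal length. Under a time limit $\tau$, keep the examinees for whom $t_1$ and the first $N-1$ gaps are at most $\tau/N$, with $t_1$ conditionally independent of the other observations. This truncates each $F_{ab}$, reweights the population and leaves $B$ unchanged. If one event type ends the log, keep the examinees for whom it is absent from the first $N$ actions. This deletes a column of $B$, renormalizes the rows and reweights the population.

### 2.3 Likelihood function

Let $M_z$ be the joint law of the gaps and the event that the path equals $z$:

$$
M_z=\mathbb E\big[\mathbb P(z\mid F)\,\varphi_z(F)\big],\qquad \varphi_z(F)=F_{z_1z_2}\otimes\cdots\otimes F_{z_{N-1}z_N}.
$$

The family $M=(M_z)$ contains the law of the latent trajectories. The observed law is

$$
P(e,\mathrm d\Delta)=\sum_{z}\ \prod_{n=1}^N B(z_n,e_n)\;M_z(\mathrm d\Delta). \tag{2}
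$$

Whatever the population, $M$ has the following symmetry.

> **(S)** If $(z_n,z_{n+1})=(z_{n'},z_{n'+1})$, then $M_z$ is invariant under the exchange of $\Delta_n$ and $\Delta_{n'}$.

A *representation* of $P$ is a triple $(K',B',M')$ that satisfies (2) and (S), with $B'$ stochastic and the measures $M'_z$ nonnegative. Every instance of model (1) that generates $P$ gives a representation.

We say that $(B,M)$ is *identified* if three statements hold.

1. No representation has $K'<K$.
2. Every representation with $K'=K$ is a relabeling of $(B,M)$.
3. Every representation with $\operatorname{rank}B'=K'>K$ only splits topics. That is, there is a $K\times K'$ stochastic matrix $C$, with at most one nonzero entry per column, such that
$$
B=CB',\qquad M'_{z'}=\sum_z\prod_n C(z_n,z'_n)\,M_z. \tag{3}
$$

Our conditions will be imposed on the true population only. Competing representations are unrestricted.

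To see why (S) is informative, let $w$ be a column of a right inverse of $B$. Then $w(e_n)$ is an unbiased estimator of the indicator of one topic, and (S) gives

$$
\mathbb E\big[w(e_1)w(e_2)w(e_3)\,h(\Delta_1,\Delta_2)\big]=0
$$

for every bounded antisymmetric $h$. These equations in $w$ involve no personal parameter. The question is whether they and their analogues have false solutions.

## 3 Estimation Algorithm

Partition $(0,\infty)$ into finitely many intervals and replace each gap by its interval. Model (1) is preserved, and $\theta=(B,M)$ becomes finite dimensional. Let $\Theta$ be the affine space in which the rows of $B$ sum to one and $M$ is a real array of total mass one satisfying (S). Let $\Theta_+$ be its compact subset with nonnegative entries. Equation (2) defines a polynomial map $\theta\mapsto P(\theta)$, whose Jacobian in affine coordinates on $\Theta$ is denoted by $D(\theta)$. Write $\hat P$ for the vector of cell frequencies.

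1. Let $\tilde\theta$ minimize $\|\hat P-P(\theta)\|$ over $\Theta_+$.
2. With $\tilde D=D(\tilde\theta)$ and $\tilde A=(\tilde D^\top\tilde D)^{-1}\tilde D^\top$, set $\hat\theta=\tilde\theta+\tilde A\{\hat P-P(\tilde\theta)\}$.
3. Estimate the covariance of $\hat\theta$ by $\hat\Sigma/m$, where $\hat\Sigma=\tilde A\{\operatorname{diag}(\hat P)-\hat P\hat P^\top\}\tilde A^\top$.

For $N=3$, Step 1 can be replaced by the following *spectral start*, which requires no nonconvex search. Part (c) is the simultaneous diagonalization of Leurgans, Ross and Abel (1993).

**(a)** Arrange $\hat P$ as a matrix with columns indexed by $e_3$. Let $U\in\mathbb R^{V\times K}$ hold its $K$ leading right singular vectors.

**(b)** For each pair of intervals $j<l$, take the $V\times V\times V$ table of event frequencies with gaps $(j,l)$ and subtract the table with gaps $(l,j)$. Apply $U^\top$ in each mode and symmetrize. Form the matrix with these tensors as columns. Let $\mathcal N$ be the orthogonal complement, among symmetric tensors, of its $\binom{K+2}{3}-K$ leading left singular vectors.

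**(c)** Draw standard Gaussian $S_0\in(\mathbb R^V)^{\otimes3}$ and $u,u'\in\mathbb R^V$, and apply $U^\top$ to them in each mode. Let $S$ be the projection of $S_0$ on $\mathcal N$, and let $S(u)$ be its contraction with $u$. If $\beta_1,\dots,\beta_K$ are the eigenvectors of $S(u')^{-1}S(u)$, the rows of $\tilde B$ are the vectors $U\beta_k$, scaled to sum to one.

**(d)** Obtain $\tilde M$ by linear least squares given $\tilde B$.

## 4 Theoretical Properties

We use the following assumptions.

- **A1 (Rank).** $B$ has rank $K$.
- **A2 (Positivity).** Almost surely, $\mathbb P(z\mid F)>0$ for every path $z$.
- **A3 (Separation).** There is a topic $p$ for which, with positive probability, both families $(F_{pk})_{k\in[K]}$ and $(F_{kp})_{k\in[K]}$ are linearly independent.

With the exponential gaps of Xu, Fang and Ying, A3 says that row $p$ and column $p$ of $G=(g_{ab})$ each have distinct entries. This remains sufficient after truncation, and hence under any fixed time limit.

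Our main result holds for every population that satisfies these assumptions.

**Theorem 1.** *Under A1–A3, $(B,M)$ is identified whenever $N\ge4K+11$.*

The proof uses A2 only for $K(K-1)$ specified paths, all of whose transitions enter or leave $p$.

Once $B$ is known, the other targets of the analysis follow. If $BW=I$, then $\sum_nW(e_n,a)W(e_{n+1},b)$ is conditionally unbiased for an examinee's own number of transitions from $a$ to $b$. The Markov property becomes a testable restriction on $M$. With exponential gaps,
$$
\mathbb P\{\Delta_1<\Delta_2\mid z_{1:3}=(a,b,c)\}=(1+e^{g_{bc}-g_{ab}})^{-1},
$$
so $G$ is identified up to an additive constant, whatever the law of the frailty.

The linear dependence on $K$ in Theorem 1 cannot be avoided, even under a much stronger form of A3.

**Theorem 2.** *Let $2\le N\le K$, and let $B$ be positive and of rank $K$. There is a population satisfying A2, in which all $K^2$ distributions $F_{ab}$ are almost surely linearly independent, such that all matrices on a line segment through $B$ give the same observed law.*

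Outside such worst cases, a number of actions that does not depend on $K$ is enough, under a condition that is also necessary. Call two topics $a\ne c$ *twins* if, almost surely, $F_{ab}=F_{cb}$ and $F_{ba}=F_{bc}$ for all $b$. The phrase "for almost every path law" refers to Lebesgue measure on the marginal law of $z$, with the conditional law of $F$ given $z$ held fixed.

**Theorem 3.** *Assume A1 and A2.*

*(a) If there are twins and $B$ is positive, then $B$ is not identified for any $N$.*

*(b) If there are no twins and $N\ge12$, then $(B,M)$ is identified for almost every path law.*

*(c) Suppose there are no twins and $N\ge16$. Suppose also that, given $F$ and a random pair $(\pi,\Lambda)$, the path is a Markov chain with initial law $\pi$ and transition matrix $\Lambda$. If almost surely $\pi$ and $\Lambda$ are positive and $\Lambda$ is invertible, then $(B,M)$ is identified.*

Part (c) covers every Dirichlet parameter in the model of Xu, Fang and Ying, and the competing representations need not be Markov. Thus, when $\pi$ and $B$ are positive and $B$ has rank $K$, their topics can be recovered without any of their distributional assumptions exactly when no two topics have both equal rows and equal columns in $G$.

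The shortest logs suffice when examinees differ in timing by a speed factor.

- **A4 (Generic rates).** The gaps satisfy $\log\Delta_n=-\log\xi-g_{z_nz_{n+1}}+\varepsilon_n$. The $\varepsilon_n$ are independent with a common unknown law and are independent of $(\xi,z)$, whose joint law is arbitrary. With $d(x)=g_{x_1x_2}-g_{x_2x_3}$, every triple $x$ with $x_1\neq x_3$ satisfies $|d(x)|\ne|d(x')|$ for all triples $x'\ne x$.

The last requirement excludes only finitely many hyperplanes of matrices $G$. Indeed, when $x_1\ne x_3$, the linear form $d(x)$ equals $d(x')$ only if $x'=x$, and it never equals $-d(x')$.

**Theorem 4.** *Under A1, A2 and A4, $(B,M)$ is identified whenever $N\ge3$. For $N=2$, a positive $B$ is not identified in any population.*

We turn to estimation. Fix a nested sequence of finite interval partitions that generates the Borel sets of $(0,\infty)$, and let $\theta^*$ be the true parameter of the binned model.

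**Theorem 5.** *Suppose the identification conditions of Theorem 1, 3(b), 3(c) or 4 hold. For every sufficiently fine partition in the sequence, $D(\theta^*)$ has full column rank. With $K$, $N$ and the partition fixed, and after relabeling,*
$$
\sqrt m\,(\hat\theta-\theta^*)\rightsquigarrow \mathrm N(0,\Sigma),\qquad \hat\Sigma\to\Sigma\ \text{ in probability},
$$
*as $m\to\infty$. Here $\Sigma$ is the expression for $\hat\Sigma$ evaluated at $\theta^*$ and $P(\theta^*)$. Under Theorem 4 with $N=3$, the same holds with the spectral start.*

The theorem covers both $B$ and the probabilities of all latent trajectories. It allows $B$ to have zero entries.

Two restrictions on the events remain: the rank of $B$ and the absence of feedback. The first can be removed in longer logs, so that there may be more topics than event types.

**Theorem 6.** *Let the rows of $B$ be distinct. Assume A2, and suppose that all $K^2$ distributions $F_{ab}$ are linearly independent with positive probability. If $N\ge2(K-1)K^2+1$, then for almost every path law, every representation with $K'\le K$ has $K'=K$ and $B'=B$ up to the order of the rows.*

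The second cannot be removed. To describe feedback, give each examinee a timing array $F$ and a *policy* $\sigma=(\sigma_1,\dots,\sigma_N)$. Set $z_n=\sigma_n(e_1,\dots,e_{n-1})$ and draw $e_n\sim b_{z_n}$ sequentially, and then draw the gaps as in (1). Randomized rules are mixtures of policies, and constant policies give back model (1). Let $\mathcal X$ be the set of arrays whose entries are mixtures of $K^2$ fixed exponential distributions with distinct rates. In almost every such array the entries are linearly independent.

**Theorem 7.** *Let $K\ge3$, let $N$ be arbitrary, and let $B$ be positive and of rank $K$. Suppose the law of $(F,\sigma)$ has full support in the product of $\mathcal X$ and the set of policies. Then every stochastic matrix $B'$ that is close enough to $B$ and has the same row space generates the same observed law under some law of $(F,\sigma)$.*

Theorems 1 and 7 separate two meanings of dependence on the whole past. Arbitrary dependence on past topics is compatible with identification. Arbitrary dependence on past actions is not, when the timing is also unrestricted.

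## 5 Application to Two Examples

We check the conditions in two settings of Xu, Fang and Ying (2019). No data are reanalyzed.

In their second simulation study, $K=4$, and the first row and first column of $G$ both equal $(2,1,-1,-2)$. Hence A3 holds with $p=1$. Columns 1, 3, 5 and 7 of their $B$ form a strictly diagonally dominant matrix, which gives A1. The terminating event has the same probability under all topics, so selecting on its absence leaves the population unchanged. By Theorem 1, 27 actions identify the topics under any dynamics satisfying A2. By Theorem 3(c), 16 suffice under the simulated dynamics. Assumption A4 fails here, because $g_{11}-g_{12}=g_{22}-g_{23}$.

For the PISA "Climate Control" item, the third row of their fitted $G$ is $(-2.03,-2.18,-1.86,-2.17)$, and the third column is $(-2.60,-2.03,-1.86,-2.89)$. At these values A3 holds with $p=3$. The transition from topic 2 to topic 1 is essentially absent in their fit, but the proof of Theorem 1 does not need it. Two of the rates are close, however, and typical logs are much shorter than 27 actions. Identification should therefore not be read as a promise of small standard errors for this item.

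## 6 Conclusion

Transition-dependent gap times determine the latent topics of process data without a model for the dynamics, for the heterogeneity of examinees or for the shape of response times. Logs of fixed length suffice for identification and for inference at the parametric rate.

Several questions remain. The worst-case log length lies between $K+1$ and $4K+11$, and we have not determined its exact value. We do not claim that the constants 12 and 16 are optimal. The number of cells in Section 3 grows exponentially with $N$, and the finite-sample behavior of the estimator has not been studied. Finally, it would be useful to know which restrictions on feedback restore identification.

## Appendix A. Notation and Two Lemmas

### A.1 Kernel statistics

Let $\chi(s,t)=e^{-|s-t|}$. The Fourier transform of $e^{-|s|}$ is strictly positive, so $\langle f,g\rangle=\iint\chi\,\mathrm df\,\mathrm dg$ is an inner product on finite signed measures. As in Gretton et al. (2012), put
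$$
\psi(s,s';r,r')=\chi(s,r)-\chi(s,r')-\chi(s',r)+\chi(s',r').
$$
This function is antisymmetric in $(s,s')$. If its four arguments are independent with laws $f,f',g,g'$, its mean is $\langle f-f',g-g'\rangle$.

If $X_1,\dots,X_q,X'_1,\dots,X'_q$ are independent with laws $f_1,\dots,f_q,f'_1,\dots,f'_q$, then
$$
\mathbb E\det[\chi(X_k,X'_l)]_{k,l}=\det[\langle f_k,f'_l\rangle]_{k,l}, \tag{4}
$$
because each term in the expansion of the determinant contains each variable once.

### A.2 Witnesses

Fix $n<n'<N$ and let $I=\{n,n+1,n',n'+1\}$, a set of three or four positions. Write a path as $z=(x,y)$, where $x=z_I$ and $y$ collects the other entries. Call $x$ *balanced* if $(x_n,x_{n+1})=(x_{n'},x_{n'+1})$.

A *contrast* is a family $h=(h_y)$ of bounded measurable functions of the gaps, each of which changes sign when $\Delta_n$ and $\Delta_{n'}$ are exchanged. Its *profile* is
$$
L_h(x)=\sum_y\int h_y\,\mathrm dM_{(x,y)}.
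$$
The profiles form a linear subspace of the functions of $x$. By (S), they vanish at balanced $x$.

For topics $a\ne c$, a *witness for $(a,c)$* is a contrast whose profile is the indicator of a single point $x^*$, where $x^*$ is obtained from a balanced $x^\circ$ by changing one entry from $a$ to $c$. The positions $n,n'$ may depend on $(a,c)$.

The next lemma applies equally to binned and unbinned gaps.

**Lemma 1.** *Assume A1, and suppose that every ordered pair $a\ne c$ has a witness. Then $(B,M)$ is identified. Moreover, the derivative of (2) at $(B,M)$ is injective on directions $(\dot B,\dot M)$ such that $\dot B\mathbf 1=0$ and $\dot M$ satisfies (S).*

*Proof.* Let $W$ be a right inverse of $B$. For a witness $h$ for $(a,c)$, define the observable statistic
$$
H=\sum_y h_y(\Delta)\prod_{i\notin I}W(e_i,y_i).
$$
It does not involve $e_I$, and it is antisymmetric in $(\Delta_n,\Delta_{n'})$. By (2),
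$$
\mathbb E\big[H\,\mathbf 1\{e_I=v\}\big]=\sum_xL_h(x)\prod_{i\in I}B(x_i,v_i)=\prod_{i\in I}B(x_i^*,v_i).
$$
Computing the same expectation in another representation gives
$$
\bigotimes_{i\in I}b_{x_i^*}=\sum_{x'}L'(x')\bigotimes_{i\in I}b'_{x'_i},\qquad L'(x')=\mathbb E'\big[H\,\mathbf 1\{z'_I=x'\}\big]. \tag{5}
$$
By (S) for $M'$, we have $L'(x')=0$ for every balanced $x'$.

Sum (5) over all coordinates except the changed one. This shows that $b_c$ lies in the row space of $B'$. Since $c$ is arbitrary, $K'\ge K$, and $B'$ has full row rank if $K'=K$.

Now suppose that $\operatorname{rank}B'=K'$. Then $B=CB'$ for a matrix $C$ of rank $K$ with unit row sums. Tensor products of the rows of $B'$ are linearly independent, so (5) yields
$$
L'(x')=\prod_{i\in I}C(x_i^*,x'_i).
$$
Assume that $C(a,j)C(c,j)\ne0$ for some $j$. Set $\iota(a)=j$, and for each $k\ne a$ choose $\iota(k)$ with $C(k,\iota(k))\ne0$. The point $x'=(\iota(x_i^\circ))_{i\in I}$ is balanced. But $L'(x')$ is the product of $C(c,j)$ and factors $C(x_i^\circ,\iota(x_i^\circ))$, all of which are nonzero. This is a contradiction. Hence every column of $C$ has at most one nonzero entry.

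Applying a right inverse of $B'$ to every event coordinate in (2) gives the formula for $M'$ in (3). For each $c$, the existence of a witness implies that $\mathbb P(z_i=c)>0$ for some $i$. If $C(c,j)\ne0$, then (3) gives $\mathbb P'(z'_i=j)=\mathbb P(z_i=c)\,C(c,j)$, so $C(c,j)>0$. Thus $C$ is stochastic. When $K'=K$, it is a permutation matrix. This proves identification.

For the second claim, suppose that the derivative of (2) vanishes in the direction $(\dot B,\dot M)$. Let $Bu=0$, and let $i^*$ be the changed position of a witness for $(a,c)$. Integrate $u(e_{i^*})H$ against the derivative. Every term vanishes except the one in which $\dot B$ occupies position $i^*$, and that term equals $(\dot Bu)_c$. So $\dot Bu=0$ whenever $Bu=0$. It follows that $\dot B=QB$ for some matrix $Q$, and $Q\mathbf 1=0$.

Applying $W$ to every event coordinate of the derivative now gives
$$
\dot M_z=-\sum_{i=1}^N\sum_{k=1}^KQ(k,z_i)\,M_{z^{i\to k}}.
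$$
Take $z=(x^\circ,y)$, integrate $h_y$ and sum over $y$. The left side vanishes by (S), and so do the terms with $i\notin I$. The remaining terms add up to
$$
-\sum_{i\in I}\sum_kQ(k,x_i^\circ)\,L_h\big((x^\circ)^{i\to k}\big)=-Q(c,a).
$$
Thus $Q$ is diagonal. Its rows sum to zero, so $Q=0$. Hence $\dot B=0$ and $\dot M=0$. ∎

**Lemma 2.** *For every sufficiently fine partition in the sequence of Section 4, every profile is the profile of a contrast that depends only on the binned gaps.*

*Proof.* Fix $n,n'$. Let $\mu$ be the sum of all the $M_z$ and their images under the exchange of $\Delta_n$ and $\Delta_{n'}$. Each $h_y$ is a limit in $L^1(\mu)$ of functions of the binned gaps. Since $\mu$ is invariant under the exchange, these functions may be antisymmetrized. The spaces of binned profiles therefore increase, and their union is dense in the space of all profiles. That space is finite dimensional, so equality holds from some partition onward. There are only finitely many pairs $n,n'$. ∎

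## Appendix B. Proofs of Theorems 1–4

### B.1 Proof of Theorem 1

By Lemma 1, it suffices to construct a witness for each pair $a\ne c$. Put $a_1=a$ and $a_2=c$. Consider paths that begin with two *rounds*, where round $r$ is
$$
p,\;u_r,\;v_r,\;p,\;1,\;p,\;2,\;p,\;\dots,\;K,\;p,\;a_r,\;p,
$$
and the second round starts at the last entry of the first. Each round has $2K+5$ transitions, so together they occupy $4K+11$ positions. Let $I$ be the positions of $x=(u_1,v_1,u_2,v_2)$; thus $n=2$ and $n'=2K+7$. For $k\in[K]$, call the segment $p,k,p$ in the middle of a round its $k$th *tour*.

In round $r$ we use the following distinct gaps.

- $X^r_k$ is the first gap of tour $k$ for $k\ne a_r$, and $X^r_{a_r}$ is the gap from $p$ to $u_r$.
- $Y^r_k$ is the second gap of tour $k$ for $k\ne p$, and $Y^r_p$ is the gap from $v_r$ to $p$.
- $S^r$ is the gap from $u_r$ to $v_r$.
- $R^r$ is the last gap of the round, from $a_r$ to $p$.

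Define
$$
h=\det[\chi(X^1_k,X^2_l)]_{k,l}\;\det[\chi(Y^1_k,Y^2_l)]_{k,l}\;\psi(S^1,S^2;R^1,R^2).
$$
Set $h_y=h$ when $y$ has the displayed form, with any continuation, and $h_y=0$ otherwise. This is a contrast, because $S^1=\Delta_n$ and $S^2=\Delta_{n'}$.

Given $(F,z)$, the three factors of $h$ are independent. If $u_r\ne a_r$, then $X^r_{a_r}$ and $X^r_{u_r}$ both have law $F_{pu_r}$, so the first determinant has mean zero by (4). If $v_r\ne p$, then $Y^r_p$ and $Y^r_{v_r}$ both have law $F_{v_rp}$, so the second has mean zero. Hence the profile vanishes except at $x^*=(a,p,c,p)$.

At $x^*$, the conditional mean of $h$ is
$$
\det[\langle F_{pk},F_{pl}\rangle]_{k,l}\;\det[\langle F_{kp},F_{lp}\rangle]_{k,l}\;\|F_{ap}-F_{cp}\|^2.
$$
This is nonnegative for every $F$, since the determinants are Gram determinants. It is strictly positive on the event in A3. By A2, $L_h(x^*)>0$. Finally, $x^*$ is obtained from the balanced point $(a,p,a,p)$ by changing one $a$ to $c$. So $h/L_h(x^*)$ is a witness. ∎

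### B.2 Proof of Theorem 2

We first construct a degenerate population that does not identify $B$. We then replace it by a regular population with the same $M$. All arrays lie in the set $\mathcal X$ of Section 4, which is a product of $K^2$ simplices. Let $\nu$ be the uniform law on $\mathcal X$.

*Step 1: a degenerate population.* Put $r=\lfloor K/2\rfloor$. Let $s_k=1$ for $k\le r$ and $s_k=-1$ otherwise. Call a partition $\mathcal P$ of $[K]$ *mixed* if each class contains both signs. Let $\mathcal X_{\mathcal P}$ be the set of arrays in which $F_{ab}$ depends only on the classes of $a$ and $b$. Let $\pi_{\mathcal P}(k)$ be inversely proportional to the number of topics that have the same class and sign as $k$. Then $\sum_ks_k\pi_{\mathcal P}(k)=0$ when the sum runs over any one class.

Choose a mixed $\mathcal P$ uniformly at random. Given $\mathcal P$, draw $F$ uniformly from $\mathcal X_{\mathcal P}$ and, independently, draw the topics independently from $\pi_{\mathcal P}$. For such $F$, the measure $\varphi_{z^{i\to k}}(F)$ depends on $k$ only through its class. Therefore
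$$
\sum_ks_k\,M_{z^{i\to k}}=0\qquad\text{for all }z\text{ and }i. \tag{6}
$$
Take $u\ne0$ with $u^\top\mathbf 1=0$, and put $B_t=B+t\,su^\top$. For small $|t|$, this matrix is stochastic, positive and of rank $K$. Expand (2) with $B_t$ in place of $B$. By (6), every term containing $t$ vanishes. Thus $(B_t,M)$ and $(B,M)$ give the same observed law.

*Step 2: the moments are interior.* Fix $z$, and let $\bar M_z=\mathbb E[\varphi_z(F)\mid z]$. We claim that $\bar M_z$ lies in the relative interior of the finite-dimensional convex set $\mathcal C_z=\operatorname{conv}\varphi_z(\mathcal X)$.

Otherwise, there is an affine function $\ell$ that is nonnegative and not identically zero on $\mathcal C_z$, with $\ell(\bar M_z)=0$. The polynomial $f=\ell\circ\varphi_z$ is then nonnegative on $\mathcal X$. It vanishes on every $\mathcal X_{\mathcal P}$ with $\mathcal P$ mixed, because these sets make up the support of $F$ given $z$.

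Let $T$ be the set of topics that occur at least twice in $z$. Since $N\le K$, we have $|T|\le r$. A transition that occurs twice has both endpoints in $T$. So $f$ is affine in each entry $F_{ab}$ with $(a,b)\notin T\times T$.

There is a mixed partition that places the elements of $T$ in different classes. To build it, start with one class for each of the $r$ positive topics. Put the negative elements of $T$ into distinct classes whose positive topic is not in $T$, which is possible because $|T|\le r$. There are at least $r$ negative topics, so the remaining ones can be distributed so that every class contains a negative topic.

Give the entries indexed by $T\times T$ arbitrary values in the interior of the simplex. For the partition just built, these values extend to a point of $\mathcal X_{\mathcal P}$ whose entries are all interior. Hold the $T\times T$ entries fixed. As a function of the other entries, $f$ is nonnegative and separately affine, and it vanishes at an interior point. Its value there is an average, with positive weights, of its values at the vertices. So it vanishes identically in these entries. By continuity, $f=0$ on $\mathcal X$. This contradicts the choice of $\ell$ and proves the claim.

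*Step 3: a regular population.* The points $\int\varphi_z\,\rho\,\mathrm d\nu$, for strictly positive probability densities $\rho$, form a convex set that is dense in $\mathcal C_z$. A convex set has the same relative interior as its closure (Rockafellar, 1970, Theorem 6.3). Hence $\bar M_z=\int\varphi_z\,\rho_z\,\mathrm d\nu$ for some such density $\rho_z$.

Keep the marginal law of $z$ from Step 1, and let $F$ have density $\rho_z$ given $z$. This population has the same $M$, and it satisfies A2. The law of $F$ is absolutely continuous with respect to $\nu$, so its $K^2$ entries are almost surely linearly independent. ∎

### B.3 Proof of Theorem 3

*(a)* Let $a,c$ be twins. Obtain $B'$ from $B$ by replacing $b_a$ with $(b_a-\epsilon b_c)/(1-\epsilon)$. For small $\epsilon>0$, this is a stochastic matrix of rank $K$ that is not a relabeling of $B$. Obtain $z'$ from $z$ by changing each occurrence of $a$ to $c$, independently with probability $\epsilon$. Because $a$ and $c$ are twins, $\varphi_{z'}(F)=\varphi_z(F)$. Given $(F,z)$, events emitted from $z'$ through $B'$ are independent with laws $b_{z_n}$. So $B'$ and the population $(F,z')$ generate $P$.

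For (b) and (c), fix $a\ne c$. These topics are not twins, so for some $b$, either $F_{ab}\ne F_{cb}$ or $F_{ba}\ne F_{bc}$ with positive probability. Put $x^*=(a,b,c,b)$ in the first case and $x^*=(b,a,b,c)$ in the second. In both cases, $x^*$ comes from a balanced point by changing one $a$ to $c$. For $x\in[K]^4$, write
$$
\delta_x=F_{x_1x_2}-F_{x_3x_4},
$$
so that $\mathbb P(\delta_{x^*}\neq0)>0$. By Lemma 1, it suffices to show that the indicator of $x^*$ is a profile.

*(b)* Take $I=\{1,2,3,4\}$ and $h=\psi(\Delta_1,\Delta_3;\Delta_5,\Delta_7)$. Consider the paths $(x,x^*,\omega)$ with $\omega\in[K]^{N-8}$. Let $q$ denote the path law, and form the matrix
$$
\Gamma(x,\omega)=q(x,x^*,\omega)\;\mathbb E\big[\langle\delta_x,\delta_{x^*}\rangle\;\big|\;z=(x,x^*,\omega)\big].
$$
Each column is the profile of the contrast that equals $h$ for $y=(x^*,\omega)$ and zero otherwise.

By A2, the conditional expectations in row $x^*$ are all strictly positive. Regard $q$ as a point of the positive orthant, and fix all its coordinates except $q(x^*,x^*,\cdot)$. The other $K^4-1$ rows are then fixed. They span a proper subspace of $\mathbb R^{K^{N-8}}$, because $N\ge12$. For almost every value of $q(x^*,x^*,\cdot)$, row $x^*$ lies outside this subspace. In that case some combination of the columns is the indicator of $x^*$.

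By Fubini's theorem, this holds for almost every $q$ in the orthant. The property is invariant under scaling of $q$, so it holds almost everywhere on the simplex. There are finitely many pairs $(a,c)$, and (b) follows.

*(c)* Take $I=\{2,3,6,7\}$. Let $\lambda:[K]^4\to\mathbb R$ be orthogonal to all profiles. It is enough to prove that $\lambda(x^*)=0$.

Fix $i,j,k,l\in[K]$, and consider the paths that begin with
$$
i,\,x_1,\,x_2,\,j,\,k,\,x_3,\,x_4,\,l,\;\;i,\,x'_1,\,x'_2,\,j,\,k,\,x'_3,\,x'_4,\,l.
$$
Let $h_y=\lambda(x')\,\psi(\Delta_2,\Delta_6;\Delta_{10},\Delta_{14})$ for $y$ of this form, and let $h_y=0$ otherwise. Then
$$
0=\sum_x\lambda(x)L_h(x)=\mathbb E\big[\pi_i\,\Lambda_{jk}^2\,\Lambda_{li}\,\|\Phi_{ijkl}\|^2\big],
$$
where
$$
\Phi_{ijkl}=\sum_x\Lambda_{ix_1}\Lambda_{x_2j}\Lambda_{kx_3}\Lambda_{x_4l}\;\big\{\lambda(x)\,\Lambda_{x_1x_2}\Lambda_{x_3x_4}\,\delta_x\big\}.
$$
By positivity, $\Phi_{ijkl}=0$ almost surely, for all $i,j,k,l$. The array $\Phi$ is the image of the array in braces under the invertible map $\Lambda\otimes\Lambda^\top\otimes\Lambda\otimes\Lambda^\top$. So $\lambda(x)\delta_x=0$ almost surely for every $x$, and hence $\lambda(x^*)=0$. ∎

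### B.4 Proof of Theorem 4

Take $I=\{1,2,3\}$, and let $\phi$ be the characteristic function of $\varepsilon_1$. For real $s$, use the contrast $h_y=\sin\{s\log(\Delta_2/\Delta_1)\}$ for all $y$. On the event $z_{1:3}=x$,
$$
\log(\Delta_2/\Delta_1)=d(x)+\varepsilon_2-\varepsilon_1.
$$
The variable $\varepsilon_2-\varepsilon_1$ is symmetric, with characteristic function $|\phi|^2$. The profile is therefore
$$
L_s(x)=\mathbb P(z_{1:3}=x)\,|\phi(s)|^2\sin\{s\,d(x)\}.
$$
Suppose that $\lambda$ is orthogonal to all profiles. Since $\phi$ does not vanish near zero,
$$
\sum_x\lambda(x)\,\mathbb P(z_{1:3}=x)\sin\{s\,d(x)\}=0
$$
for all small $s$. Sine functions with distinct positive frequencies are linearly independent on every interval. If $x_1\ne x_3$, then by A4 the frequency $|d(x)|$ belongs to no other triple. In particular it is nonzero, since constant triples have frequency zero. With A2, this gives $\lambda(x)=0$.

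Thus the indicator of every triple with $x_1\ne x_3$ is a profile. Taking $x^*=(a,a,c)$ and $x^\circ=(a,a,a)$ gives a witness for $(a,c)$, and Lemma 1 applies.

For $N=2$, pick any $a\ne c$, and define $B'$ and $z'$ as in the proof of Theorem 3(a). Let every entry of a new timing array $F'$ equal $F_{z_1z_2}$. Then $B'$ and the population $(F',z')$ generate $P$. ∎

## Appendix C. Proof of Theorem 5

In each case, Appendix B provides witnesses for all pairs. By Lemma 2, they can be chosen to depend only on the binned gaps once the partition is fine enough. Let $P^*=P(\theta^*)$. By Lemma 1, the only solutions of $P(\theta)=P^*$ in $\Theta_+$ are the relabelings of $\theta^*$, and $D(\theta^*)$ has full column rank. The rest is the classical argument for smooth multinomial models (Birch, 1964).

Step 1 of the algorithm gives
$$
\|P(\tilde\theta)-P^*\|\le2\|\hat P-P^*\|=O_p(m^{-1/2}).
$$
By compactness of $\Theta_+$, a relabeling of $\tilde\theta$ converges in probability to $\theta^*$. Since $D(\theta^*)$ is injective, $\|\theta-\theta^*\|\le c_0\|P(\theta)-P^*\|$ near $\theta^*$, for some constant $c_0$. Hence $\tilde\theta-\theta^*=O_p(m^{-1/2})$.

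Step 2 commutes with relabeling. A Taylor expansion at $\tilde\theta$, together with $\tilde A\tilde D=I$, yields
$$
\hat\theta-\theta^*=\tilde A(\hat P-P^*)+O_p(\|\tilde\theta-\theta^*\|^2).
$$
The multinomial central limit theorem and the continuity of $D$ give both limits.

It remains to show that the spectral start is also $\sqrt m$-consistent. We first run it with $P^*$ in place of $\hat P$. By Appendix B.4 and Lemma 2, the binned profiles include the indicator of every triple with $x_1\ne x_3$. All profiles vanish on constant triples.

The rows of the matrix in (a) lie in the row space of $B$. A witness for $(a,c)$ expresses $b_c$ as a combination of these rows. So the matrix has rank exactly $K$, and the vectors $\beta_k^*=U^\top b_k$ form a basis of $\mathbb R^K$. Let $w_1,\dots,w_K$ be the dual basis.

The differences of indicators used in (b) span all binned contrasts. The table obtained from a contrast $h$ is $\sum_xL_h(x)\,b_{x_1}\otimes b_{x_2}\otimes b_{x_3}$. Every nonconstant triple can be reordered so that $x_1\ne x_3$. The tensors in (b) therefore span exactly the symmetrizations of $\beta^*_{x_1}\otimes\beta^*_{x_2}\otimes\beta^*_{x_3}$ over nonconstant $x$. This space has dimension $\binom{K+2}3-K$, and its orthogonal complement is
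$$
\mathcal N=\operatorname{span}\{w_1^{\otimes3},\dots,w_K^{\otimes3}\}.
$$

For almost every draw in (c), $S=\sum_k\alpha_kw_k^{\otimes3}$ with all $\alpha_k\ne0$, and the ratios $w_k^\top u/w_k^\top u'$ are finite and distinct. These ratios are the eigenvalues of $S(u')^{-1}S(u)$, with eigenvectors $\beta_k^*$. So (c) returns $B$, and (d) then returns $M$.

Singular subspaces that are separated from the rest of the spectrum depend smoothly on the input. So do eigenvectors of simple eigenvalues and full-rank least squares solutions. The output does not depend on the orthonormal basis chosen for $U$. Thus, for almost every draw, $\tilde\theta$ is a smooth function of $\hat P$ near $P^*$, and $\tilde\theta-\theta^*=O_p(m^{-1/2})$. The expansion above applies unchanged. ∎

## Appendix D. Proofs of Theorems 6 and 7

### D.1 Proof of Theorem 6

Divide the first $2(K-1)K^2$ gaps into $2K-2$ consecutive blocks of length $K^2$. The blocks are delimited by the $2K-1$ positions $n_j=jK^2+1$, for $0\le j\le2K-2$. Group the blocks into $K-1$ pairs. For each pair, form the $K^2\times K^2$ determinant whose entries are $\chi$ evaluated at a gap from the first block and a gap from the second. Let $H$ be the product of these determinants.

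The statistic $H$ changes sign when two gaps of the same block are exchanged. By (S), in any representation, $\int H\,\mathrm dM'_z=0$ unless the $K^2$ transitions within each block are distinct. This is impossible if $K'<K$. If $K'=K$, it means that each block traverses every edge of the complete directed graph with loops exactly once. In that graph every vertex has equal in-degree and out-degree, so the block ends at the topic where it starts. Thus all the topics $z_{n_j}$ coincide.

Writing $\gamma_k=\mathbb E[H\mathbf 1\{z_1=k\}]$, and $\gamma_k'$ for its analogue in a representation with $K'\le K$, we obtain
$$
\sum_{k\le K}\gamma_k\,b_k^{\otimes(2K-1)}=\Big(\mathbb E\Big[H\prod_j\mathbf 1\{e_{n_j}=v_j\}\Big]\Big)_v=\sum_{k\le K'}\gamma'_k\,(b'_k)^{\otimes(2K-1)}. \tag{7}
$$

Each $\gamma_k=\sum_{z:z_1=k}q(z)\,\mathbb E[H\mid z]$ is a linear form in the path law $q$. Consider a path that repeats one Eulerian circuit, starting at $k$, in every block. By (4), its coefficient is the conditional mean of the $(K-1)$th power of the Gram determinant of the $K^2$ gap distributions. This is positive by A2 and the independence assumption. Hence all $\gamma_k$ are nonzero for almost every $q$.

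We finish with the usual moment argument for $2K-1$ replicates (see Vandermeulen and Scott, 2019). Consider the signed measure that puts mass $\gamma_k$ at each $b_k$ and mass $-\gamma'_k$ at each $b'_k$. Summing (7) over coordinates shows that it annihilates every polynomial of degree at most $2K-1$. It has at most $2K$ atoms, and any one of them can be isolated by a product of at most $2K-1$ affine functions. So the measure is zero. The $K$ distinct rows of $B$ must therefore all be rows of $B'$. ∎

### D.2 Proof of Theorem 7

Let $P_{B,F,\sigma}$ be the observed law for fixed $F\in\mathcal X$ and $\sigma$. These laws lie in a finite-dimensional space that does not depend on $B$. Let $\mathcal L$ be their linear span as $F$ and $\sigma$ vary. The main step is to prove that
$$
P_{B',F,\sigma}\in\mathcal L\quad\text{for all }F,\sigma\text{, whenever the rows of }B'\text{ are affine combinations of the rows of }B. \tag{8}
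$$

Let $\ell$ be a linear functional that vanishes on $\mathcal L$. Define $U_N(z_{1:N},e_{1:N};F)$ as the value of $\ell$ at the law with event sequence $e_{1:N}$ and gap distribution $\varphi_z(F)$. For a permutation $\rho$ of $[K]$, define $\rho F$ by $(\rho F)_{\rho(a)\rho(b)}=F_{ab}$. Then $U_N$ is *invariant*, meaning that it is unchanged when $(z,F)$ is replaced by $(\rho z,\rho F)$.

We construct invariant functions $U_{N-1},\dots,U_0$ such that
$$
\sum_vB(k,v)\,U_n\big((z_{1:n-1},c),(e_{1:n-1},v);F\big)=U_{n-1}(z_{1:n-1},e_{1:n-1};F)\quad\text{for all }k,c\in[K]. \tag{9}
$$
Suppose that $U_N,\dots,U_n$ have been constructed. By (9) for the later steps, $0=\ell(P_{B,F,\sigma})=\mathbb E_{B,\sigma}U_n$ for all $F$ and $\sigma$. Fix $z_{1:n-1}$, $e_{1:n-1}$ and $F$, and denote the left side of (9) by $R(k,c)$.

Compare two policies that play $z_{1:n-1}$ regardless of the events, and that differ only in the choice made at step $n$ after the history $e_{1:n-1}$. This history has positive probability, because $B$ is positive. It follows that $R(c,c)$ does not depend on $c$. Apply the same conclusion to $(\rho z_{1:n-1},\rho F)$ and use the invariance of $U_n$. This shows that, for every permutation $\rho$, the value $R(\rho(c),c)$ does not depend on $c$.

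Hence $R(k,c)=R(k',c')$ whenever $k\ne k'$ and $c\ne c'$. Since $K\ge3$, any two cells $(k,c)$ and $(k',c')$ both differ in each coordinate from some third cell. So $R$ is constant, and we define $U_{n-1}$ to be its value. It is invariant because $U_n$ is. At the end of the induction, $U_0(F)=\ell(P_{B,F,\sigma})=0$.

Equation (9) holds for all $k$, so it remains true when $B(k,\cdot)$ is replaced by any affine combination of the rows of $B$. Summing out the events backward therefore gives $\ell(P_{B',F,\sigma})=U_0(F)=0$. This proves (8).

By the full support assumption, the observed law $P$ lies in the relative interior of the convex hull of the laws $P_{B,F,\sigma}$. Choose finitely many of these laws that span $\mathcal L$. Then $P$ is a convex combination, with positive weights, of their average and another point of the hull. We can thus write
$$
P=\sum_i\alpha_iP_{B,F_i,\sigma_i},
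$$
where the sum is finite, all $\alpha_i>0$, and the laws $P_{B,F_i,\sigma_i}$ span $\mathcal L$.

If $B'$ is stochastic and has the same row space as $B$, its rows are affine combinations of those of $B$. By (8), the linear map $\alpha'\mapsto\sum_i\alpha'_iP_{B',F_i,\sigma_i}$ takes values in $\mathcal L$. It depends continuously on $B'$ and is onto $\mathcal L$ at $B'=B$. For $B'$ close to $B$, the law $P$ therefore has a preimage $\alpha'$ close to $\alpha$, and in particular with positive entries. Comparing total masses gives $\sum_i\alpha'_i=1$. The law that puts mass $\alpha'_i$ on $(F_i,\sigma_i)$ generates $P$ together with $B'$. ∎
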